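# Hessian Lipschitz Bounds for Neural Networks from a Single Cubic Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order Taylor certificates for smooth neural networks require a Lipschitz constant for the Hessian of the network. Entesari and Fazlyab (2026) compute one through a composition theorem, which they prove by repeatedly splitting a difference of matrix products. In this work, we give a shorter proof of that theorem, with the same hypotheses and constant and for an arbitrary outer function. We join the *derivatives* at two inputs by a straight line, so that the change in curvature becomes the increment of one scalar cubic polynomial. The derivative of this polynomial has four terms, and they give the four terms of the theorem. The same identity also yields a constant that is never larger and is computed from the same data.

## 1. Introduction

Before a neural network is placed in a safety-critical system, one would like a guaranteed bound on its output over a set of inputs. For a smooth scalar network $f$, such a bound follows from the Taylor estimate

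$$
f(x+\delta)\le f(x)+\nabla f(x)^\top\delta+\tfrac12\,\delta^\top\nabla^2f(x)\,\delta+\tfrac16\,L_{\nabla^2f}\|\delta\|^3, \tag{1}
$$

where $L_{\nabla^2 f}$ is a Lipschitz constant of the Hessian (Nesterov and Polyak, 2006, Lemma 1). The verifier HiTaB of Entesari and Fazlyab (2026) is built on (1), and their main theorem carries the constant from one layer to the next.

In this work, we look for the most direct proof of that theorem. The natural attempt is to differentiate the Hessian along the segment between two inputs, but the hypotheses do not provide a third derivative at every point. The usual remedies are to telescope the matrix products one factor at a time, to smooth the maps, or to differentiate almost everywhere. None of these is needed. The curvature of a composition is a polynomial in the derivatives of the two maps, so we can move those derivatives along a segment and differentiate the polynomial.

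**Contributions.**

- **A short proof of the composition theorem.** We prove the theorem (Theorem 1) by applying the mean value theorem once to a scalar cubic. The full argument is Appendix A.1.
- **A tighter constant from the same identity.** The two mixed terms of the theorem have the form $2P+Q$, up to a common factor. We replace this by $3\min\{P,Q\}$ (Proposition 2) and state the resulting layerwise recursion (Corollary 4).

### 1.1 Related Work

**Derivative Bounds for Neural Networks.** Singla and Feizi (2020) bounded the Hessian of a feedforward network, and Entesari et al. (2024) gave a composition rule for Lipschitz constants of Jacobians. Wei et al. (2026, Theorem 2) bound third derivatives of networks with 1-Lipschitz layers and $C^3$ activations. The closest work is Entesari and Fazlyab (2026), to whom Theorem 1 is due. Their proof splits the difference of two Hessians into two parts. It then adds and subtracts three mixed products, one nested inside another, and estimates the five resulting matrix expressions. We keep their starting point, the chain rule, and replace the whole decomposition by one scalar derivative.

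**Regularity of Compositions.** Composition in Hölder and higher-order Lipschitz classes is treated by de la Llave and Obaya (1999) and by Boutaib (2015). For $C^3$ maps, the formula of Faà di Bruno (see Ma, 2009) gives the third derivative of a composition, and the coefficients $1,3,1$ in Proposition 2 are those of that formula. The devices we combine are also standard. Derivatives of a composition are classically viewed as polynomials in the derivatives of its two maps. Bounding a polynomial on a convex set by the mean value theorem is textbook calculus. Testing a difference of Hessians on a quadratic form is routine in optimization (for example, Jin et al., 2017). Our contribution is to use them together to obtain this explicit constant and its refinement.

## 2. Background and Problem Statement

Vectors carry the Euclidean norm and matrices the spectral norm. We write $D\phi$ for the Jacobian of a map $\phi$, and $L_\phi$ for any Lipschitz constant of $\phi$, not necessarily the least one. We use two elementary facts:

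$$
\|D\phi(x)\|\le L_\phi\quad\text{for differentiable }\phi, \tag{2}
$$

$$
\|S\|=\max_{\|v\|=1}|v^\top Sv|\quad\text{for symmetric }S. \tag{3}
$$

Let $a=(a_1,\dots,a_m):\mathbb R^n\to\mathbb R^m$ and $F:\mathbb R^m\to\mathbb R$ be twice differentiable. We are given finite constants

$$
L_a,\quad L_{Da},\quad L_{Da_i},\quad L_{\nabla^2a_i}
\qquad\text{and}\qquad
\sup|\partial_iF|,\quad L_{\nabla F},\quad L_{\partial_iF},\quad L_{\nabla^2F},
$$

for $i=1,\dots,m$. The problem is to express a Lipschitz constant of $\nabla^2(F\circ a)$ in terms of these data.

In the application, $a^0(x)=x$ and $a^I=F^I\circ a^{I-1}$, where $F^I(u)=\sigma(W^Iu+b^I)$ is a hidden layer and the last layer is affine. The activation $\sigma$ acts coordinatewise, and $\sigma,\sigma',\sigma''$ are Lipschitz.

## 3. Estimation of the Lipschitz Constant of the Hessian by Interpolation

In this section, we state the composition theorem, describe the identity behind our proof, and use that identity to tighten the constant.

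### 3.1 The Compositional Bound

**Theorem 1** (Entesari and Fazlyab, 2026). *In the setting of Section 2, the Hessian of $F\circ a$ is Lipschitz with constant*

$$
K:=L_{\nabla^2F}L_a^3+2L_{Da}L_aL_{\nabla F}
+\sum_{i=1}^m\Big(L_{\partial_iF}L_aL_{Da_i}+L_{\nabla^2a_i}\sup|\partial_iF|\Big).
$$

The proof is in Appendix A.1. The choice $F=F^I_j$, $a=a^{I-1}$ gives exactly the theorem in Section 4 of their paper. Since $F$ is arbitrary, the statement also covers their application to the last two layers merged into one map.

The idea is that the curvature of $F\circ a$ in a fixed direction equals $p^\top Hp+g^\top q$. Here $g$ and $H$ are the gradient and Hessian of $F$, and $p$ and $q$ are the first and second directional derivatives of $a$. When these four quantities move linearly between their values at two inputs, the expression changes at the rate

$$
p^\top H'p+2\,p^\top Hp'+(g')^\top q+g^\top q'.
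$$

The constant $K$ is this formula with each factor replaced by its bound.

### 3.2 A Tighter Constant

The theorem estimates one of the two middle terms with Euclidean norms and the other coordinate by coordinate. Either estimate applies to either term, so we may use the better one for both. Define

$$
P:=L_{\nabla F}L_{Da},\qquad Q:=\sum_{i=1}^mL_{\partial_iF}L_{Da_i}.
$$

**Proposition 2.** *In the setting of Section 2, the Hessian of $F\circ a$ is Lipschitz with constant*

$$
K_{\min}:=L_{\nabla^2F}L_a^3+3L_a\min\{P,Q\}+\sum_{i=1}^mL_{\nabla^2a_i}\sup|\partial_iF|.
$$

The proof is in Appendix A.2. Since $K-K_{\min}=L_a\big(2P+Q-3\min\{P,Q\}\big)$, we always have $K_{\min}\le K$. The inequality is strict when $L_a>0$ and $P\ne Q$.

**Remark 3.** Both proofs apply unchanged to maps $a:U\to V$ and $F:V\to\mathbb R$ on open sets, with all constants taken on those sets. In this local form, none of the coefficients $1,3,1$ can be lowered. Take $a(x)=e^x$ on $(-\infty,0)$ and $F(u)=e^u$ on $(0,1)$. The constants of $a$ all equal $1$ and those of $F$ all equal $e$, so $K_{\min}=5e$. On the other hand, $(F\circ a)'''(x)=(e^{3x}+3e^{2x}+e^x)\,e^{e^x}$ tends to $5e$ as $x\to0$.

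## 4. Integration into the Layerwise Recursion

We now specialize Proposition 2 to one hidden neuron. The derivation is in Appendix A.3.

**Corollary 4.** *Let $w^\top$ be row $j$ of $W^I$, and write $a=a^{I-1}$. Then $\nabla^2a^I_j$ is Lipschitz with constant*

$$
L_{\sigma''}\|w\|^3L_a^3
+3L_{\sigma'}\|w\|L_a\min\Big\{\|w\|L_{Da},\ \sum_i|w_i|L_{Da_i}\Big\}
+L_\sigma\sum_i|w_i|L_{\nabla^2a_i}.
$$

The recursion starts from $L_{\nabla^2a^0_i}=0$, and Proposition 2 handles the output map. HiTaB already computes the inputs $L_a$, $L_{Da}$ and $L_{Da_i}$. Moreover, $K_{\min}\le K$, and both are nondecreasing in the constants $L_{\nabla^2a_i}$. By induction over the layers, the new recursion therefore never gives a larger remainder in (1) than the original recursion with the same inputs.

## 5. Conclusion

In this work, we derived the composition theorem of Entesari and Fazlyab (2026) from the derivative of one cubic polynomial. Interpolating the derivatives removes the telescoping of matrix products and requires no additional smoothness. The resulting identity also gives a tighter recursion.

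**Limitations and Future Work.** The original proof is itself elementary, and ours uses the same chain rule and the same bounds on individual factors. The simplification lies in how these are combined. We have not measured the effect of Corollary 4 on verification time. Remark 3 shows sharpness only for local constants, and we have not determined the best bound for maps defined on the whole space.

## References

- Y. Boutaib. On Lipschitz maps and the Hölder regularity of flows. arXiv:1510.07614, 2015.
- R. de la Llave and R. Obaya. Regularity of the composition operator in spaces of Hölder functions. *Discrete and Continuous Dynamical Systems*, 5(1):157–184, 1999.
- T. Entesari and M. Fazlyab. Hierarchical end-to-end Taylor bounds for complete neural network verification. arXiv:2605.10621, 2026.
- T. Entesari, S. Sharifi, and M. Fazlyab. Compositional curvature bounds for deep neural networks. *ICML*, 2024. arXiv:2406.05119.
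- C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017. arXiv:1703.00887.
- T.-W. Ma. Higher chain formula proved by combinatorics. *Electronic Journal of Combinatorics*, 16(1):N21, 2009.
- Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108:177–205, 2006.
- S. Singla and S. Feizi. Second-order provable defenses against adversarial attacks. *ICML*, 2020.
- S. Wei, P. Krishnamurthy, and F. Khorrami. Learning robust control Lyapunov functions through Lipschitz neural networks. arXiv:2607.03713, 2026.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Fix points $x_0,x_1$ at distance $r$ and a unit vector $v$. Let $H,p,g_i,q_i$ be the **affine functions of $t\in[0,1]$** with the endpoint values in the following table.

| Function | Value at $t=0,1$ | Bound on its norm | Bound on the norm of its $t$-derivative |
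|---|---|---|---|
| $H$ | $\nabla^2F(a(x_t))$ | $L_{\nabla F}$ | $L_{\nabla^2F}L_a\,r$ |
| $p$ | $Da(x_t)\,v$ | $L_a$ | $L_{Da}\,r$ |
| $g_i$ | $\partial_iF(a(x_t))$ | $\sup\lvert\partial_iF\rvert$ | $L_{\partial_iF}L_a\,r$ |
| $q_i$ | $v^\top\nabla^2a_i(x_t)\,v$ | $L_{Da_i}$ | $L_{\nabla^2a_i}\,r$ |

The third column holds at the endpoints by (2) (by definition for $g_i$), and hence on $[0,1]$ by convexity of norms. The fourth column is Lipschitz continuity, because each derivative is the difference of the two endpoint values.

Consider the cubic polynomial $\varphi=p^\top Hp+\sum_ig_iq_i$. For $t=0,1$, the chain rule gives

$$
\varphi(t)=\frac{d^2}{ds^2}F\big(a(x_t+sv)\big)\Big|_{s=0}=v^\top\nabla^2(F\circ a)(x_t)\,v .
$$

Since $H$ is symmetric,

$$
\varphi'=p^\top H'p+2\,p^\top Hp'+\sum_i\big(g_i'q_i+g_iq_i'\big). \tag{4}
$$

By the table, the four terms of (4) are bounded in absolute value by $r$ times the four terms of $K$, in the same order. The mean value theorem gives $|\varphi(1)-\varphi(0)|\le Kr$. Maximizing over $v$ and using (3) proves the theorem. $\blacksquare$

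### A.2 Proof of Proposition 2

Keep the notation of Appendix A.1, and write $g=(g_i)$ and $q=(q_i)$. The table gives $|p^\top Hp'|\le L_aPr$ and $|(g')^\top q|\le L_aQr$. We show that both bounds also hold with $P$ and $Q$ exchanged.

At the endpoints, row $i$ of $H$ is the derivative of $\partial_iF$ at $a(x_t)$. Likewise, $q$ is the derivative at $x_t$, along $v$, of the $L_{Da}$-Lipschitz map $x\mapsto Da(x)v$. By (2) and convexity, $\|H_{i,:}\|\le L_{\partial_iF}$ and $\|q\|\le L_{Da}$ on $[0,1]$. Lipschitz continuity gives $|p_i'|\le L_{Da_i}r$ and $\|g'\|\le L_{\nabla F}L_ar$. Hence

$$
|p^\top Hp'|\le\sum_i|p_i'|\,\|H_{i,:}\|\,\|p\|\le L_aQr,
\qquad
|(g')^\top q|\le\|g'\|\,\|q\|\le L_aPr .
$$

The two middle terms of (4) therefore contribute at most $3L_a\min\{P,Q\}\,r$. Thus $|\varphi'|\le K_{\min}r$ on $[0,1]$, and the mean value theorem and (3) finish the proof as before. $\blacksquare$

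### A.3 Proof of Corollary 4

For $F(u)=\sigma(w^\top u+b^I_j)$ we have

$$
\nabla F(u)=\sigma'(w^\top u+b^I_j)\,w,\qquad \nabla^2F(u)=\sigma''(w^\top u+b^I_j)\,ww^\top .
$$

The map $u\mapsto w^\top u$ is $\|w\|$-Lipschitz, $\|ww^\top\|=\|w\|^2$, and $|\sigma'|\le L_\sigma$. This recovers the layer constants of Entesari and Fazlyab (2026):

$$
\sup|\partial_iF|\le L_\sigma|w_i|,\qquad
L_{\partial_iF}=L_{\sigma'}\|w\|\,|w_i|,\qquad
L_{\nabla F}=L_{\sigma'}\|w\|^2,\qquad
L_{\nabla^2F}=L_{\sigma''}\|w\|^3 .
$$

Substituting them into Proposition 2 gives the stated constant. $\blacksquare$
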